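# Near-Linear Lower Bounds and Tightness of the One-Dimensional Area Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The area law bounds the entanglement entropy in the ground state of a spin chain with spectral gap $\Delta$ by $\tilde O(1/\Delta)$. The most entangled examples known to us reach only about $\Delta^{-1/4}$. We show that the upper bound has the right exponent. We construct nearest-neighbour chains of $n$ sites, with fixed local dimension and bounded interactions, whose unique ground state has entropy $\Omega(n)$ and whose gap is $\Omega(1/(n\log^2 n))$. The construction starts from a lower bound for differentiable games. The bidiagonal coupling of a hard bilinear game carries influence over a distance proportional to its condition number, whereas a convex quadratic carries it only over the square root of that distance. We turn this coupling into a quantum clock, express the stiffness of the clock exactly through the condition number of the game, and use five such clocks to test a maximally entangled state.

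## 1. Introduction

Ground states of gapped one-dimensional Hamiltonians have bounded entanglement across every cut (Hastings, 2007). This *area law* explains why matrix product states describe them well, and it underlies the polynomial-time algorithms that compute them (Landau et al., 2015). The size of such a description is at least exponential in the entropy, so the dependence of the entropy on the gap $\Delta$ matters a great deal.

On the side of upper bounds, this dependence has been reduced from exponential in $1/\Delta$ to nearly linear (Arad et al., 2013). Lower bounds require hard instances, and these have lagged behind. Familiar models near criticality have entropy $O(\log(1/\Delta))$. Gottesman and Hastings (2010), who raised the question of the true dependence, reached the exponent $1/4$. *Can a chain with gap $\Delta$ hold nearly $1/\Delta$ bits of entanglement?*

We show that it can. Our starting point is an analogy with optimisation. The usual way to force a computation into a ground state is the Feynman–Kitaev clock. Its matrix is the tridiagonal Laplacian behind Nesterov's lower bound for convex minimisation, and at gap $\Delta$ it reaches a distance $\Delta^{-1/2}$. Ibrahim et al. (2020) showed that the square root disappears in games: a suitably tuned bidiagonal coupling with singular values in $[\mu,L]$ reaches a distance of order $L/\mu$. The Hessian of their game is indefinite, so its gap lies in the middle of the spectrum. Filling the negative directions with fermions moves that gap to the bottom, where a ground state can use it. Our contributions are the following.

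1. We build a periodic clock from the hard game of Ibrahim et al. (2020). The energy it charges for failing to return to its initial state is an explicit integral of their linear rate, and is of order $1/n$ on a ring of length $2n$.
2. We show that several such clocks can enforce non-commuting constraints on shared data, with a local dimension independent of $n$.
3. We obtain chains with entropy $\Omega\big(1/(\Delta\log^2(1/\Delta))\big)$. The optimal exponent in the one-dimensional area law is therefore $1$.

Section 2 fixes the framework, and Section 3 places earlier results within it. Section 4 analyses one clock. Section 5 assembles the chain and states the lower bound. The proofs are in the appendices.

## 2. Preliminaries

Throughout, $\log$ is in base 2, and $c,C>0$ are universal constants whose values may change between occurrences.

### 2.1 Gapped chains

A *chain* of local dimension $d$ is a Hermitian operator on $(\mathbb C^d)^{\otimes n}$ which is a sum of terms of norm at most 1, one for each pair of consecutive sites. We require a unique ground state. The *gap* is the difference between the two lowest eigenvalues.

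If the ground state has squared Schmidt coefficients $p_1\ge p_2\ge\dots$ across a cut, its entropy there is $-\sum_k p_k\log p_k$. We write $S_d(\Delta)$ for the supremum of this entropy over all cuts of all chains, of any length, with local dimension $d$ and gap at least $\Delta$.

### 2.2 Height functions

Consider a ring with $N=2n$ vertices $i\in\mathbb Z_N$, in which link $i$ joins vertices $i$ and $i+1$. A *shape* $\sigma$ assigns a slope $\pm1$ to each link. It is *balanced* if the slopes sum to zero.

A *height function* is a map $h:\mathbb Z_N\to\mathbb Z$ with $h_i\equiv i \pmod 2$ and $|h_{i+1}-h_i|=1$. We denote the set of height functions by $\mathcal H$, the shape of $h$ by $\sigma(h)$, and its mean by $\bar h$. Each balanced shape determines a height function up to an even constant.

A *flip* raises a local minimum by 2 or lowers a local maximum by 2, and so changes $\bar h$ by $2/N$. We write $h\sim h'$ if $h$ and $h'$ differ by a flip. On shapes, the upward flip at $i$ is the operator $F_i=|{+}{-}\rangle\langle{-}{+}|$ on links $i-1$ and $i$.

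### 2.3 Bilinear games as hopping Hamiltonians

For $0<\mu<L$, Ibrahim et al. (2020) consider the bidiagonal Toeplitz matrix $M$ with diagonals

$$a_0=\frac{L+\mu}{2},\qquad a_1=\frac{\mu-L}{2}.\tag{1}$$

On the unit circle, the modulus of its symbol $a_0+a_1z$ ranges over $[\mu,L]$. Take the min-max objective $x^\top My+\frac s2\|x\|^2-\frac s2\|y\|^2$, with linear terms in the first coordinates. They show that the coordinates of its equilibrium decay at the rate

$$\chi(s)=\frac{\kappa(s)-1}{\kappa(s)+1},\qquad \kappa(s)=\sqrt{\frac{L^2+s^2}{\mu^2+s^2}}.\tag{2}$$

Up to signs, the Hessian of $x^\top My$ describes a particle hopping along a line with alternating amplitudes $a_0$ and $|a_1|$. Physicists know it as the model of Su et al. (1979). We accordingly give a flip at vertex $i$ the weight $w_i=a_0$ for even $i$, and $w_i=|a_1|$ for odd $i$.

## 3. Background

### 3.1 Existing bounds for entanglement in gapped chains

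The bound of Hastings (2007) is exponential in $1/\Delta$. Arad et al. (2012) obtained a nearly cubic bound for frustration-free chains. For general chains and fixed $d$, Arad et al. (2013) proved

$$S_d(\Delta)\le \Delta^{-1}\,\mathrm{polylog}(1/\Delta).\tag{3}$$

Lower bounds are much weaker. Gottesman and Hastings (2010) obtain $\Delta^{-1/4}$ up to a logarithmic factor, and Irani (2010) obtains a smaller power with translation-invariant interactions. The coloured Motzkin chain has entropy of order $\sqrt n$ and gap $O(n^{-2})$ (Movassagh and Shor, 2016). The rainbow chain has extensive entropy but an exponentially small gap (Vitagliano et al., 2010). Aharonov et al. (2014) obtain large entanglement across a single edge at constant gap, but their interaction graph is not a line.

### 3.2 Lower bound techniques

**The domino argument.** Nesterov (2004) uses a chain of coordinates, of which a first-order method uncovers one per step. The spatial decay of the solution then limits the rate of convergence. Ibrahim et al. (2020) extend the argument to games and obtain eq. 2. We use the same slow decay as a resource: it measures how much of a signal survives a trip around the ring.

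**Clocks.** Circuits are encoded in ground states through a global clock (Kitaev et al., 2002) or through local clocks that form a height function (Mizel et al., 2007; Janzing, 2007; Breuckmann and Terhal, 2014). We use the latter encoding, and the standard change of frame that removes its gates. Its connection with free fermions has been used to study dynamics (Janzing, 2007; Gosset et al., 2015). We use the filled Fermi sea as a ground state. Periodic clocks and shift-register circuits were used to produce volume-law ground states by Ippoliti and Long (2025). Excluding bad clock states because they eventually trigger a local penalty is an idea of Aharonov et al. (2009).

**Expander tests.** Aharonov et al. (2014) test a large maximally entangled state by checking its invariance under a constant number of unitaries. Our test is of Margulis type (see Gross and Eisert, 2008). Its proof is the valuation argument for relative property (T) found in Shalom (1999) and Kassabov (2007).

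## 4. Parametric Stiffness Bounds from the Domino Rate

A periodic clock applies a unitary $U$ to some data once per period. If the data is an eigenvector of $U$, the clock sees a twisted boundary condition. We want the twist to cost as much energy as possible. This cost is the stiffness studied by Kohn (1964).

### 4.1 A first clock

Take a single walker on the ring, with the Laplacian as its Hamiltonian. A twist $\theta\in[-\pi,\pi]$ costs $2-2\cos(\theta/N)\le\theta^2/N^2$. Since the ring holds $O(N)$ bits, this suggests an entropy of at most $\Delta^{-1/2}$ for constructions based on such a clock. The game removes this loss.

### 4.2 Improved clock with spectral bounds $\mu, L$

On the span of all shapes, define

$$K_\theta=-\sum_{i\ne0}w_i(F_i+F_i^\dagger)-w_0\big(e^{-\mathrm i\theta}F_0+e^{\mathrm i\theta}F_0^\dagger\big).$$

Let $E(\theta)$ be its lowest eigenvalue on balanced shapes, and let $E_0=E(0)$.

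**Proposition 1 (Stiffness).** *For $n\ge2$, with $\chi$ as in eq. 2,*

$$E(\theta)-E_0=\frac1\pi\int_0^\infty\ln\frac{(1+\chi(s)^n)^2}{|1+\chi(s)^ne^{\mathrm i\theta}|^2}\,ds.\tag{4}$$

*Moreover, $K_0$ has a unique ground state $\Omega$, with eigenvalue $E_0$. It is positive on balanced shapes and zero on the others. All other eigenvalues of $K_0$ are at least $E_0+\mu$.*

The twist is visible only after a full turn of the ring, that is, after $n$ dominoes. This accounts for the power $\chi(s)^n$. Increasing $\mu$ widens the gap but shrinks this power, and the two effects balance when the condition number $L/\mu$ equals $n$. **From now on, $L=1$, $\mu=1/n$ and $n\ge5$.**

**Corollary 2.** *For $|\theta|\le\pi$, we have $E(\theta)-E_0\ge\theta^2/(\pi^3e^4n)$.*

We also need distant parts of the clock to show nearly the same time.

**Proposition 3 (Flatness).** *There is a universal $C_0$ such that a shape drawn from the distribution $\Omega^2$ has the following properties.*

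1. *With probability at least $1-N^{-8}$, its height functions satisfy $\max_i|h_i-\bar h|\le C_0\log N$. We then call them* flat.
2. *Any given even vertex is a local extremum with probability at least $1/2$.*

Now let one period consist of $\ell$ steps $h\mapsto h+2$. Put

$$\delta=\frac1{N\ell^2},\qquad \mathcal D=\{h\in\mathcal H:-2\ell\le\bar h<0\},\qquad \omega(h)=\frac{\Omega(\sigma(h))}{\sqrt\ell}.$$

The set $\mathcal D$ contains exactly $\ell$ height functions of each balanced shape, so $\omega$ has norm 1 on $\mathcal D$.

**Definition 4 ($U$-periodic functions).** Let $U$ be a unitary on a finite-dimensional space $\mathcal K$. A function $\varphi:\mathcal H\to\mathcal K$ is *$U$-periodic* if $\varphi(h+2\ell)=U^{-1}\varphi(h)$. Norms and inner products of functions are taken over $\mathcal D$. The *energy* of $\varphi$ is

$$\mathcal E(\varphi)=\langle\varphi,(K-E_0)\varphi\rangle,\qquad (K\varphi)(h)=-\sum_{h'\sim h}w_{hh'}\varphi(h'),$$

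where $w_{hh'}$ is the weight of the flip.

**Theorem 5 (Rigidity).** *Every $U$-periodic $\varphi$ satisfies*

$$\|\varphi(\cdot+2)-\varphi\|^2\le CN\,\mathcal E(\varphi).\tag{5}$$

*Furthermore, there is $\xi\in\mathcal K$ with $\|\xi\|\le\|\varphi\|$ and*

$$\|\varphi-\omega\xi\|^2+\|(I-U)\xi\|^2\le C\,\mathcal E(\varphi)/\delta.\tag{6}$$

The proofs are in Appendix A. With $\ell$ of order $\log N$, Theorem 5 enforces invariance under $U$ at an energy scale of $1/(N\log^2N)$, even when $U$ acts on the whole ring.

## 5. Five Clocks for a Highly Entangled Chain

### 5.1 Definitions

Let $B$ be an even constant, to be chosen later, and let $J$ be an integer that is sufficiently large in terms of $B$. Set

$$m=\lceil2\log J\rceil,\qquad \ell=Bm,\qquad N=2n=8J\ell.$$

For large $J$ we have $\log N\le m$. Divide the ring into $8J$ *blocks*, where block $b$ consists of links $b\ell,\dots,(b+1)\ell-1$. The vertices $b\ell$ are called *walls*.

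**Data.** There are at least $2^m/(2m)\ge J$ irreducible polynomials of degree $m$ over $\mathbb F_2$. Choose distinct ones $f_1,\dots,f_J$, and let

$$R=\mathbb F_2[t]/(f_1\cdots f_J)\cong\prod_{j=1}^J\mathbb F_2[t]/(f_j).$$

Let $\lambda:R\to\mathbb F_2$ be the sum of the constant coefficients of the $J$ components. On the space with basis $|x,y\rangle$, $(x,y)\in R^2$, define

$$u_1|x,y\rangle=|x+y,y\rangle,\qquad u_2|x,y\rangle=|y,x\rangle,\qquad u_3|x,y\rangle=|x,ty\rangle,$$

$$u_4|x,y\rangle=|x+1,y\rangle,\qquad u_5|x,y\rangle=(-1)^{\lambda(x)}|x,y\rangle.$$

The data consists of two copies of this space. The first is stored in blocks $0,2,\dots,2J-2$, and the second in blocks $2J,2J+2,\dots,4J-2$. Each of these blocks holds one component of $(x,y)$. Its $k$-th link, for $0\le k<m$, carries the two coefficients of $t^{m-1-k}$ as qubits. Put

$$U_\alpha=u_\alpha\otimes u_\alpha,\qquad \Phi=2^{-mJ}\sum_{v\in R^2}|v\rangle|v\rangle.$$

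**Lemma 6 (Entanglement test).** *Each $U_\alpha$ fixes $\Phi$. It is a product, over the data blocks $b$, of circuits $g^\alpha_{b\ell+m-1}\cdots g^\alpha_{b\ell+1}$, where $g_i^\alpha$ acts on the data of links $i-1$ and $i$. For every unit vector $\psi$ of the data together with any other system,*

$$\|(I-|\Phi\rangle\langle\Phi|)\psi\|^2\le124\max_\alpha\|(I-U_\alpha)\psi\|.$$

The proof is in Appendix B. We set $g_i^\alpha=I$ at all remaining vertices.

**Clocks.** There is one clock for each $\alpha\in\{1,\dots,5\}$. A link cannot store a height modulo $2\ell$, so each block keeps time with a bouncing token. On every link, clock $\alpha$ has its own slope and its own label in $\{\mathsf L,\bullet,\mathsf R\}$. At a wall, let $G_i^\alpha=I$. At any other vertex, let $G_i^\alpha$ be the following unitary on the labels and data of links $i-1$ and $i$:

$$G_i^\alpha=|\mathsf L\bullet\rangle\langle\bullet\mathsf R|\otimes g_i^\alpha+|\bullet\mathsf R\rangle\langle\mathsf L\bullet|\otimes I+\big(I-|\bullet\mathsf R\rangle\langle\bullet\mathsf R|-|\mathsf L\bullet\rangle\langle\mathsf L\bullet|\big)\otimes I.$$

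Thus the token applies a data gate only when it moves to the right. The hopping term of clock $\alpha$ is

$$A_\alpha=-\sum_iw_i\big(F_i^\alpha\otimes G_i^\alpha+\text{h.c.}\big).$$

**Penalties.** The diagonal operator $P_\alpha$ counts the violations, by clock $\alpha$, of three rules.

1. Adjacent labels inside a block are $\mathsf{LL}$, $\mathsf L\bullet$, $\bullet\mathsf R$ or $\mathsf{RR}$.
2. No block starts with $\mathsf R$ or ends with $\mathsf L$.
3. If the two slopes at a wall differ, then both or neither of its two links carry a token.

The first two rules say that every block reads $\mathsf L\cdots\mathsf L\bullet\mathsf R\cdots\mathsf R$, where either run may be empty. We call such labels *well formed*. The third rule synchronises neighbouring blocks.

**Definition 7 (The hard instance).** Let

$$H=\sum_{\alpha=1}^5H_\alpha,\qquad H_\alpha=A_\alpha-E_0+P_\alpha.$$

A clock's *initial configuration* has the shape of $h^0_i=i\bmod2$ and well-formed labels, with the token on the first link of each even block and on the last link of each odd block. Its *legal* configurations are those reachable from the initial one through $A_\alpha$. The *legal subspace* is the one in which all five clocks are legal.

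Every term of $H$ acts on two adjacent links. To obtain a chain, fold the ring by merging links $y$ and $N-1-y$ into site $y$, for $0\le y<n$. Give each link without data two dummy qubits, held in $|0\rangle$ by unit penalties. These decouple, and we ignore them below. After dropping the scalar $-5E_0$ and dividing by a universal constant, $H$ is a nearest-neighbour Hamiltonian with terms of norm at most 1 and local dimension

$$d_0=(4\cdot6^5)^2.$$

Its middle cut separates the two copies of the data.

### 5.2 Lower bound on entanglement at a given gap

Appendix C.1 identifies the legal configurations of a clock with $\mathcal D$. We may therefore define $\Psi=\omega^{\otimes5}\otimes\Phi$.

**Proposition 8 (Low-energy states).** *There are universal constants $\gamma,B_0>0$ such that the following holds for even $B\ge B_0$ and large $J$. The legal subspace is invariant under $H$, and $H\succeq\gamma\delta$ on its orthogonal complement. Every legal unit vector $\psi$ with $\langle\psi,H\psi\rangle\le\gamma\delta$ satisfies $|\langle\Psi,\psi\rangle|^2\ge3/4$.*

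This does not yet give a gap, because states of such low energy might not exist. The five circuits do not commute, so two clocks obstruct each other whenever both are acting on the data. However, each clock is flat and acts during a small fraction of its period. Conflicts between two clocks are therefore confined to a small neighbourhood of one point in the torus of their two times. A point in two dimensions has zero capacity, so avoiding it is cheap.

**Proposition 9 (Trial state).** *For every $\varepsilon>0$ there is $B_1$ such that, for even $B\ge B_1$ and large $J$, some legal unit vector has energy at most $\varepsilon\delta$.*

Together, the two propositions give our main result.

**Theorem 10.** *For a suitable universal $B$ and all large $J$, the chain of Definition 7 has a unique ground state, a gap of at least $c/(n\log^2n)$, and entropy at least $cn$ across its middle cut. Consequently, for every $d\ge d_0$ and all sufficiently small $\Delta$,*

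$$S_d(\Delta)\ge\frac{c}{\Delta\log^2(1/\Delta)}.$$

*In view of eq. 3, $\log S_d(\Delta)/\log(1/\Delta)\to1$ as $\Delta\to0$.*

**Corollary 11 (Bond dimension bound).** *For all sufficiently small $\Delta$, there is a chain of local dimension $d_0$ and gap at least $\Delta$ with the following property. Every normalised matrix product state whose overlap with the ground state has modulus at least $2/3$ has bond dimension at least $2^{c/(\Delta\log^2(1/\Delta))}$.*

The proofs are in Appendix C. The corollary applies to every algorithm that writes down a matrix product state explicitly, however it finds that state.

## 6. Conclusion

We have shown that the entropy of a gapped chain can be nearly linear in the inverse gap, which determines the exponent in the one-dimensional area law. The gain over positive semidefinite clocks has the same origin as the difference between $\kappa$ for games and $\sqrt\kappa$ for minimisation, and eq. 4 makes the connection exact.

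Our bound and eq. 3 still differ by a polylogarithmic factor. On our side, the loss comes from the period $\ell$, which must exceed both the fluctuations of a clock and the length of a data register. We have not tried to reduce $d_0$, and our chains are neither translation invariant nor frustration free. The last restriction may well change the answer, since correlations in frustration-free systems reach only a distance $O(\Delta^{-1/2})$ (Gosset and Huang, 2016).

## Appendix A. Proofs for a single clock

### A.1 Proof of Proposition 1

Regard a slope $-1$ as a particle. The number $k$ of particles is conserved, and balanced shapes have $k=n$. By the Jordan–Wigner transformation (Lieb et al., 1961), $K_\theta$ describes $k$ free fermions with the same hopping amplitudes, except for a factor $(-1)^{k-1}$ across vertex 0.

Sort the links by parity and multiply the basis vectors by suitable phases. The one-particle Hamiltonian becomes

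$$\begin{pmatrix}0&M\\M^\dagger&0\end{pmatrix},\qquad M=a_0I+a_1\Sigma,\tag{7}$$

where $\Sigma$ is a cyclic shift on $\mathbb C^n$ twisted so that $\Sigma^n=(-1)^{n+k-1}e^{\pm\mathrm i\theta}I$. The factor $(-1)^n$ accounts for the sign of $a_1$, and the sign of $\theta$ does not affect the spectrum. The eigenvalues of eq. 7 are $\pm|a_0+a_1z|$, for $z$ in the spectrum of $\Sigma$. All have modulus at least $\mu$. Filling the $n$ negative ones gives

$$E(\theta)=-\sum_{z^n=-e^{\mathrm i\theta}}|a_0+a_1z|.$$

For $|z|=1$ and $\chi=\chi(s)$, we have

$$s^2+|a_0+a_1z|^2=\frac{a_0|a_1|}{\chi}\,|1-\chi z|^2.$$

Indeed, both sides are affine in $\operatorname{Re}z$ with the same slope, and on both sides the ratio of the values at $z=-1$ and $z=1$ is $\kappa(s)^2$. Multiplying over the roots,

$$\prod_{z^n=-e^{\mathrm i\theta}}\big(s^2+|a_0+a_1z|^2\big)=\Big(\frac{a_0|a_1|}{\chi}\Big)^n|1+\chi^ne^{\mathrm i\theta}|^2.$$

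Eq. 4 now follows from the identity $u-v=\frac1\pi\int_0^\infty\ln\frac{s^2+u^2}{s^2+v^2}\,ds$, valid for $u,v>0$. In particular, $E(\theta)\ge E_0$ for all $\theta$.

Take $\theta=0$. For $k=n$, every other filling costs at least $2\mu$ more than $E_0$. For $k\ne n$, the negative eigenvalues sum to $E(0)$ or $E(\pi)$, and some negative mode is empty or some positive mode is filled. The energy is then at least $E_0+\mu$. Flips connect all balanced shapes, so $\Omega$ is positive on them by the Perron–Frobenius theorem. ∎

### A.2 Proof of Corollary 2

For $0<q<1$, we have $|1+qe^{\mathrm i\theta}|^2=(1+q)^2-4q\sin^2(\theta/2)$. The integrand of eq. 4 is therefore at least $\chi^n\sin^2(\theta/2)\ge\chi^n\theta^2/\pi^2$.

For $s\le1/n$, we have $\kappa(s)-1\ge n/\sqrt2-1\ge n/2$. Hence $\chi^n\ge\exp(-2n/(\kappa-1))\ge e^{-4}$. Integrating over $[0,1/n]$ gives the claim. ∎

### A.3 Proof of Proposition 3

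**Part 1.** The state $\Omega$ is a Slater determinant. Its particles form a determinantal process whose kernel is the projection on the negative eigenspace of eq. 7:

$$Q=\frac12\begin{pmatrix}I&-Y\\-Y^\dagger&I\end{pmatrix},\qquad Y=M|M|^{-1}.$$

Let $z_k=z_0e^{2\pi\mathrm ik/n}$ be the eigenvalues of $\Sigma$, and let $\zeta_k=(a_0+a_1z_k)/|a_0+a_1z_k|$. The symbol traces a circle in the right half-plane, so $\sum_k|\zeta_{k+1}-\zeta_k|\le2\pi$. By summation by parts, an entry of $Y$ at cyclic distance $j\ge1$ from the diagonal has modulus

$$\Big|\frac1n\sum_k\zeta_ke^{\pm2\pi\mathrm ikj/n}\Big|\le\frac{2\pi}{n|1-e^{2\pi\mathrm ij/n}|}\le\frac{\pi}{2j}.$$

Thus $|Q_{yy'}|\le C/\operatorname{dist}(y,y')$ for distinct links, and $Q_{yy}=1/2$.

The number $k_{\mathcal I}$ of particles in an arc $\mathcal I$ is distributed as a sum of independent Bernoulli variables, whose parameters are the eigenvalues of the restriction of $Q$ to $\mathcal I$ (Hough et al., 2006). Its mean is $|\mathcal I|/2$. Since $Q$ is a projection,

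$$\operatorname{Var}k_{\mathcal I}=\sum_{y\in \mathcal I,\,y'\notin \mathcal I}|Q_{yy'}|^2\le\sum_{j=1}^{n}2j\,\frac{C}{j^2}\le C\log N.$$

A centred variable $X$ with $|X|\le1$ satisfies $\mathbb Ee^{\pm X}\le e^{\operatorname{Var}X}$. Hence

$$\mathbb P\big(|k_{\mathcal I}-|\mathcal I|/2|\ge u\big)\le2\exp(\operatorname{Var}k_{\mathcal I}-u).$$

The height difference along $\mathcal I$ is $|\mathcal I|-2k_{\mathcal I}$. Take $u$ to be a large multiple of $\log N$ and apply a union bound over the at most $N^2$ arcs.

**Part 2.** By uniqueness, $\Omega$ is invariant under translation by 2. Let $x_{\rm e}$ and $x_{\rm o}$ be the values of $\langle\Omega,(F_i+F_i^\dagger)\Omega\rangle$ at even and odd $i$. Then $-E_0=n(a_0x_{\rm e}+|a_1|x_{\rm o})$.

Translating $\Omega$ by 1 cannot lower its energy, and $a_0>|a_1|$, so $x_{\rm o}\le x_{\rm e}$. The product over even vertices of $(|{-}{+}\rangle+|{+}{-}\rangle)/\sqrt2$ has energy $-na_0$. Since $a_0+|a_1|=1$, we get

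$$x_{\rm e}\ge a_0x_{\rm e}+|a_1|x_{\rm o}\ge a_0\ge\tfrac12.$$

Finally, $F_i+F_i^\dagger$ is bounded above by the projection on $\sigma_{i-1}\ne\sigma_i$. ∎

### A.4 Proof of Theorem 5

Expanding the squares and using $K\omega=E_0\omega$ gives the ground-state representation

$$\mathcal E(\varphi)=\sum_{\{h\sim h'\}}w_{hh'}\,\omega(h)\omega(h')\Big\|\frac{\varphi(h)}{\omega(h)}-\frac{\varphi(h')}{\omega(h')}\Big\|^2,\tag{8}$$

where unordered pairs are counted modulo translation by $2\ell$.

The shift $\varphi\mapsto\varphi(\cdot+2)$ is unitary on $U$-periodic functions and commutes with $K$. Decompose $\varphi=\sum_\theta\varphi_\theta$ orthogonally, with $\theta\in(-\pi,\pi]$ and $\varphi_\theta(h+2)=e^{\mathrm i\theta}\varphi_\theta(h)$. The energies of the components add. The values of $\varphi_\theta$ lie in the eigenspace of $U$ with eigenvalue $e^{-\mathrm i\ell\theta}$.

Represent each balanced shape by its height function with $h_0=0$. On the component $\theta$, the operator $K$ then acts as $K_\theta$. By Corollary 2,

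$$\theta^2\|\varphi_\theta\|^2\le CN\,\mathcal E(\varphi_\theta).\tag{9}$$

Summing over $\theta$ proves eq. 5.

Next, let $\tilde\varphi_\theta(h)=e^{-\mathrm i\theta\bar h/2}\varphi_\theta(h)$. This function depends only on the shape of $h$, and a flip changes its phase factor by $e^{\pm\mathrm i\theta/N}$. For any vectors $v,v'$,

$$\|v-e^{\pm\mathrm i\theta/N}v'\|^2\le2\|v-v'\|^2+2(\theta/N)^2\|v\|\|v'\|.$$

Insert this in eq. 8. Each $h$ has at most $N$ neighbours and the weights are at most 1, so

$$\mathcal E(\tilde\varphi_\theta)\le2\mathcal E(\varphi_\theta)+\frac{\theta^2}{N}\|\varphi_\theta\|^2\le C\,\mathcal E(\varphi_\theta).$$

Let $\xi_\theta=\sum_{h\in\mathcal D}\omega(h)\tilde\varphi_\theta(h)$, so that $\|\xi_\theta\|\le\|\varphi_\theta\|$. The gap of $K_0$ gives $\|\tilde\varphi_\theta-\omega\xi_\theta\|^2\le CN\mathcal E(\varphi_\theta)$. Since $|\bar h|\le2\ell$ on $\mathcal D$, we also have

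$$\|\varphi_\theta-\tilde\varphi_\theta\|\le\ell|\theta|\|\varphi_\theta\|,\qquad \|(I-U)\xi_\theta\|\le\ell|\theta|\|\varphi_\theta\|.$$

Together with eq. 9, this proves eq. 6 for each pair $(\varphi_\theta,\xi_\theta)$.

Let $\xi$ be the sum of the $\xi_\theta$ over $\theta\in(-\pi/\ell,\pi/\ell]$. These angles correspond to distinct eigenspaces of $U$, so their squared errors add and $\|\xi\|\le\|\varphi\|$. By eq. 9, the remaining components have total squared norm at most $CN\ell^2\mathcal E(\varphi)$. This proves eq. 6. ∎

## Appendix B. Proof of Lemma 6

**Circuits.** The element $t$ is invertible in $R$, so each $u_\alpha$ is real orthogonal and $U_\alpha\Phi=\Phi$. The operators $u_1,u_2,u_4,u_5$ are products of operations on single links, and hence have the stated form.

For $u_3$, consider a block with polynomial $f=t^m+\sum_{k<m}c_kt^k$, where $c_0=1$. For $k=1,\dots,m-1$ in turn, apply $(p,q)\mapsto(q+c_{m-k}p,\;p)$ to the $y$-bits on links $k-1$ and $k$ of the block. This carries the leading coefficient $y_{m-1}$ to the last link, and leaves $y_{m-k-1}+c_{m-k}y_{m-1}$ on link $k-1$. These are the coefficients of $ty$ modulo $f$.

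**Reduction to measures on $R^2$.** Let $\epsilon=\max_\alpha\|(I-U_\alpha)\psi\|\le2$. The functional $\lambda$ is nonzero on each field in $R$, so the pairing $\lambda(xy)$ is nondegenerate. For $v,w,z\in R^2$, define

$$X^v|z\rangle=|z+v\rangle,\qquad Z^w|z\rangle=(-1)^{\lambda(w_1z_1+w_2z_2)}|z\rangle.$$

The vectors $(X^vZ^w\otimes I)\Phi$ form an orthonormal basis of the data. Measuring $\psi$ in this basis gives a random pair $(v,w)$. It suffices to show that each of $v$ and $w$ is nonzero with probability at most $62\epsilon$. Let $p$ be the law of either one, and write its argument as $(x,y)$.

For $\alpha\le3$, the operator $u_\alpha$ is given by a matrix $g\in GL_2(R)$, and $U_\alpha$ permutes the basis by $(v,w)\mapsto(gv,g^{-\top}w)$. A word of length $k$ in these operators and their inverses moves $\psi$ by at most $k\epsilon$. It therefore changes the probability of any event by at most $2k\epsilon$. On either $v$ or $w$, the maps

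$$(x,y)\mapsto(y,x),\qquad(x,y)\mapsto(x+y,y),\qquad(x,y)\mapsto(x+ty,y)\tag{10}$$

are realised by words of length at most 1, 3 and 5, respectively. The last is the conjugate of the second by the action of $U_3^{\pm1}$.

The operators $U_5$ and $U_4$ multiply the basis vectors by $(-1)^{\lambda(v_1)}$ and $(-1)^{\lambda(w_1)}$. Hence $p(\lambda(x)=1)\le\epsilon^2/4$.

**Valuation argument.** Let $o(x)$ be the least $k\ge0$ with $\lambda(t^kx)=1$. It is infinite only for $x=0$. If $o(x)\ne o(y)$, then $o(x+y)=\min(o(x),o(y))$. If $o(y)\ge1$, then $o(ty)=o(y)-1$.

Let $\mathcal S_0$ be the set of pairs with $\min(o(x),o(y))=0$. Split the other nonzero pairs into $\mathcal S_<$, $\mathcal S_=$ and $\mathcal S_>$, according to how $o(x)$ compares with $o(y)$. Using the swap, $p(\mathcal S_0)\le\epsilon^2/2+2\epsilon\le3\epsilon$.

The three maps in eq. 10 send, respectively, $\mathcal S_<$ into $\mathcal S_>$, $\mathcal S_>$ into $\mathcal S_=$, and $\mathcal S_>\cup\mathcal S_=$ into $\mathcal S_<\cup\mathcal S_0$. Therefore

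$$p(\mathcal S_<)\le p(\mathcal S_>)+2\epsilon,\qquad p(\mathcal S_>)\le p(\mathcal S_=)+6\epsilon,\qquad p(\mathcal S_>)+p(\mathcal S_=)\le p(\mathcal S_<)+13\epsilon.$$

It follows that $p(\mathcal S_=)\le15\epsilon$, $p(\mathcal S_>)\le21\epsilon$ and $p(\mathcal S_<)\le23\epsilon$. The four sets have total mass at most $62\epsilon$. ∎

## Appendix C. Proofs for the chain

### C.1 The sectors of a clock

Fix a clock and drop the index $\alpha$. Hopping conserves the sum of the slopes. The gates permute the labellings and preserve the well-formed ones. We describe the balanced, well-formed configurations.

An *event* is a pair $(i,\tau)$ with $\tau\equiv i+1\pmod2$. For $h\ge h^0$, let $\mathcal V(h)$ be the product of the gates $G_i$ over all events with $0<\tau<h_i$, with later times on the left. Gates at non-adjacent vertices commute. If $h'$ is obtained by raising a local minimum $i$ of $h$, then all events of $h$ at $i\pm1$ precede the new event $(i,h_i+1)$. With $W=\mathcal V(h^0+2)$, we thus have

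$$\mathcal V(h')=G_i\mathcal V(h),\qquad\mathcal V(h+2)=\mathcal V(h)W.\tag{11}$$

The second identity extends $\mathcal V$ to all of $\mathcal H$, and the first remains valid.

Run this brickwork circuit from well-formed labels $\beta$. Each token advances one link per unit of time, and spends one unit at a wall, where it turns round. The token of block $b$ therefore meets its left wall at the times $\tau_b+2\ell\mathbb Z$, for some odd $\tau_b$, and its right wall at the times $\tau_b+\ell+2\ell\mathbb Z$. In particular, $W$ permutes the positions of each token in a single cycle of length $\ell$.

By eq. 11, the configurations with shape $\sigma(h)$ and labels $\mathcal V(h)\beta$, for $h\in\mathcal H$, form a set that is closed under hopping. We call it a *sector*. Two height functions give the same configuration exactly when they differ by a constant in $2\ell\mathbb Z$, so each sector is a copy of $\mathcal D$. Flips connect $\mathcal H$: for any $h$ and $h'$, a lowest point of $h$ among the vertices where $h_i<h_i'$ is a local minimum, so both can be raised to $\max(h,h')$. The sectors are therefore the connected components of the balanced, well-formed configurations.

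The initial configuration has $\tau_b\equiv1+b\ell\pmod{2\ell}$. Up to a shift of time, the legal sector is thus characterised by

$$\tau_{b+1}\equiv\tau_b+\ell\pmod{2\ell}\quad\text{for all }b.\tag{12}$$

When a wall is a local extremum, its two links carry the inputs or the outputs of one event at that wall, whose gate is the identity. In the legal sector, both tokens or neither take part in this event, so $P=0$. In any other sector, eq. 12 fails at some wall $i$. Then, for every shape with an extremum at $i$, at least one of its $\ell$ configurations in the sector is penalised.

In the legal sector, $\mathcal V(h)$ applies a unitary $V(h)$ to the data. The token of a data block $b$ applies $g_{b\ell+k}$ at the times $k+1+2\ell\mathbb Z$, for $1\le k<m$. Hence $V(h+2\ell)=V(h)U$, and

$$V(h)=U^{k+1}\quad\text{if all heights of }h\text{ lie in }[m+1,\,2\ell+1]+2\ell k.\tag{13}$$

We call $h$ *idle* if this condition holds for some integer $k$. Put $r=(C_0+1)m+2$. If $h$ is flat and not idle, then $\bar h$ is within $r-1$ of $2\ell\mathbb Z$.

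Finally, view a legal vector $\psi$ as a $2\ell$-periodic function of this clock's height function, with values in the data and the other clocks. By eq. 11, $\varphi(h)=V(h)^{-1}\psi(h)$ is $U$-periodic, and

$$\langle\psi,(A-E_0)\psi\rangle=\mathcal E(\varphi).\tag{14}$$

### C.2 Proof of Proposition 8

The operator $H_\alpha$ preserves the sectors of clock $\alpha$ and does not act on the other clocks. The legal subspace is therefore invariant.

**Illegal clocks.** Replace a vector by the function that gives the norm of its component at each shape of clock $\alpha$. Since the gates are unitary, the expectation of $A_\alpha$ is at least the expectation of $K_0$ in this function. By Proposition 1, $A_\alpha\succeq E_0$, and $A_\alpha\succeq E_0+\mu$ on unbalanced shapes. Thus $H_\alpha\succeq0$ everywhere, $H_\alpha\succeq\mu$ on unbalanced shapes, and $H_\alpha\succeq1$ on labels that are not well formed.

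Now let $\psi$ be a unit vector in an illegal sector of clock $\alpha$, and let $e_\alpha=\langle\psi,H_\alpha\psi\rangle$. Let $u(h)$ be the norm of its component at the configuration $h$ of the sector. Then $u$ is a scalar periodic function of norm 1. The same comparison gives

$$\mathcal E(u)+\langle u,P_\alpha u\rangle\le e_\alpha.$$

Choose a wall at which eq. 12 fails, and let $\mathcal X\subset\mathcal D$ consist of the height functions with an extremum there. By eq. 6 with $U=1$, and by part 2 of Proposition 3,

$$\|u1_{\mathcal X}\|\ge2^{-1/2}-C\sqrt{e_\alpha/\delta}.$$

On the other hand, any function $v$ on a cycle of length $\ell$ satisfies $\|v\|\le\sqrt\ell\,|v(k_0)|+\ell\|v(\cdot+1)-v\|$ for every point $k_0$. Apply this to each shape in $\mathcal X$, with $k_0$ a penalised configuration. By eq. 5,

$$\|u1_{\mathcal X}\|\le\sqrt{\ell e_\alpha}+\ell\sqrt{CNe_\alpha}\le C\sqrt{e_\alpha/\delta}.$$

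Hence $e_\alpha\ge c\delta$. As the other four terms of $H$ are nonnegative, $H\succeq c\delta$ off the legal subspace.

**Legal clocks.** Let $\psi$ be a legal unit vector of energy at most $\gamma\delta$, and fix $\alpha$. By eq. 14 and Theorem 5, there is $\xi$ with $\|\xi\|\le1$ such that both $\|\varphi-\omega\xi\|$ and $\|(I-U_\alpha)\xi\|$ are at most $\sqrt{C\gamma}$.

By eq. 13, $V_\alpha(h)=I$ for every flat $h\in\mathcal D$ whose mean is farther than $r$ from $2\ell\mathbb Z$. For each shape, the condition on the mean excludes at most $r+1$ of its $\ell$ height functions. Thus $V_\alpha\ne I$ on a subset of $\mathcal D$ of $\omega^2$-measure at most $N^{-8}+(r+1)/\ell$. It follows that

$$\|\psi-\omega\otimes\xi\|\le\epsilon_1:=\sqrt{C\gamma}+2\sqrt{N^{-8}+(r+1)/\ell}.$$

In particular, $\|(I-|\omega\rangle\langle\omega|_\alpha)\psi\|\le\epsilon_1$ and $\|(I-U_\alpha)\psi\|\le3\epsilon_1$. The five clock projections and $|\Phi\rangle\langle\Phi|$ commute, so Lemma 6 gives

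$$1-|\langle\Psi,\psi\rangle|^2\le5\epsilon_1^2+372\epsilon_1.$$

For large $J$ we have $(r+1)/\ell\le(C_0+2)/B$. Choose $\gamma$ small and $B_0$ large so that $\epsilon_1\le1/2000$, and so that $\gamma$ is below the constant found for illegal clocks. The right-hand side is then less than $1/4$. ∎

### C.3 Proof of Proposition 9

**A cutoff.** There is a smooth $\eta:(\mathbb R/\mathbb Z)^5\to[0,1]$ with $\int\eta^2\ge3/4$ and $\int|\nabla\eta|^2\le\varepsilon$, which vanishes whenever two coordinates are within some $\rho>0$ of zero.

To construct it, take the function on the two-dimensional torus that equals 0 for $|z|\le q^2$, equals 1 for $|z|\ge q$, and equals $\ln(|z|/q^2)/\ln(1/q)$ in between. Its Dirichlet integral is $2\pi/\ln(1/q)$. Mollify it, multiply its copies over the ten pairs of coordinates, and take $q$ small.

Fix $\eta$, and choose $B_1$ so that $r/(2\ell)\le\rho$ for $B\ge B_1$. For a legal configuration $\mathbf h=(h^1,\dots,h^5)$, write

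$$\eta(\mathbf h)=\eta\Big(\frac{\bar h^1}{2\ell},\dots,\frac{\bar h^5}{2\ell}\Big),\qquad\omega(\mathbf h)=\prod_\alpha\omega(h^\alpha).$$

Under $\omega^2$, conditionally on the shapes, the argument of $\eta$ is uniform on a translated grid of mesh $1/\ell$. As $J\to\infty$, expectations of fixed continuous functions therefore converge to their integrals.

**The state.** If exactly one clock $\alpha$ is not idle, put $\xi(\mathbf h)=V_\alpha(h^\alpha)\Phi$. Otherwise put $\xi(\mathbf h)=\Phi$. This is well defined modulo $2\ell$, because $U_\alpha\Phi=\Phi$. Let

$$\psi(\mathbf h)=\omega(\mathbf h)\,\eta(\mathbf h)\,\xi(\mathbf h).$$

Then $\|\psi\|^2\ge3/4-o(1)$. By eqs. 8 and 14, $\langle\psi,H\psi\rangle$ is the sum, over all pairs $\{\mathbf h,\mathbf h'\}$ that differ by a flip of some clock $\alpha$, of

$$w\,\omega(\mathbf h)\omega(\mathbf h')\,\big\|\eta(\mathbf h')\xi(\mathbf h')-\eta(\mathbf h)\,g\,\xi(\mathbf h)\big\|^2.\tag{15}$$

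Here $w\le1$ is the weight of the flip and $g=V_\alpha(h'^\alpha)V_\alpha(h^\alpha)^{-1}$.

**Flat pairs.** Suppose that all clocks are flat at both ends. We claim that the norm in eq. 15 equals $|\eta(\mathbf h')-\eta(\mathbf h)|$. There are three cases.

- All clocks other than $\alpha$ are idle. Then $\xi=V_\alpha\Phi$ at both ends, whether or not $\alpha$ is idle. Hence $\xi(\mathbf h')=g\xi(\mathbf h)$.
- Clock $\alpha$ is idle at both ends. The intervals in eq. 13 are disjoint and only one height changes, so $k$ is the same at both ends. Hence $g=I$ and $\xi(\mathbf h')=\xi(\mathbf h)$.
- Another clock is not idle, and $\alpha$ is not idle at one end or both. The means of these two clocks are then within $r$ of $2\ell\mathbb Z$ at both ends. Hence $\eta(\mathbf h)=\eta(\mathbf h')=0$.

Each clock has at most $N$ flips, and each flip moves one argument of $\eta$ by $1/(N\ell)$. Using $2\omega(\mathbf h)\omega(\mathbf h')\le\omega(\mathbf h)^2+\omega(\mathbf h')^2$, these pairs contribute at most

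$$\frac N2\cdot\frac1{(N\ell)^2}\Big(\int|\nabla\eta|^2+o(1)\Big)\le\frac\delta2\,(\varepsilon+o(1)).$$

**Other pairs.** The squared norm in eq. 15 is at most 4. Configurations with a non-flat clock have $\omega^2$-measure at most $5N^{-8}$, and the adjacency matrix of the flips has norm at most $5N$. These pairs therefore contribute at most $20N\sqrt{5N^{-8}}=o(\delta)$.

After normalisation, the energy is at most $(2\varepsilon/3+o(1))\delta$. ∎

### C.4 Proof of Theorem 10 and Corollary 11

Fix $B$ large enough for Proposition 8, and for Proposition 9 with $\varepsilon=\gamma/2$. The lowest eigenvalue of $H$ is then at most $\gamma\delta/2$.

Every two-dimensional subspace of the legal subspace contains a unit vector orthogonal to $\Psi$, and the energy of this vector exceeds $\gamma\delta$. Since $H\succeq\gamma\delta$ off the legal subspace, the second eigenvalue of $H$ is at least $\gamma\delta$. The ground state $\psi_0$ is therefore unique and legal, and satisfies $|\langle\Psi,\psi_0\rangle|^2\ge3/4$. The gap is at least $\gamma\delta/2\ge c/(n\log^2n)$.

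Across the middle cut, every Schmidt coefficient of $\Phi$ equals $2^{-mJ}$. Every Schmidt coefficient of $\Psi$ is therefore at most $2^{-mJ}$. By Cauchy–Schwarz, any vector $\phi$ of norm at most 1 and Schmidt rank at most $2^{mJ}$ satisfies

$$|\langle\Psi,\phi\rangle|\le2^{-mJ/2}.\tag{16}$$

Apply eq. 16 to the first $2^{mJ}$ terms in the Schmidt decomposition of $\psi_0$. For large $J$,

$$\sum_{k>2^{mJ}}p_k\ge\Big(\frac{\sqrt3}2-2^{-mJ/2}\Big)^2\ge\frac12.$$

Each $p_k$ in this sum is at most $2^{-mJ}$. The entropy is thus at least $mJ/2=n/(8B)$.

A normalised matrix product state $\phi$ of bond dimension at most $2^{mJ}$ also satisfies eq. 16. The component of $\psi_0$ orthogonal to $\Psi$ has norm at most $1/2$, so $|\langle\psi_0,\phi\rangle|\le1/2+2^{-mJ/2}<2/3$.

Given a small $\Delta$, take the largest $J$ for which the lower bound on the gap of the normalised chain is at least $\Delta$. Consecutive values of $n$ have bounded ratio, so $n\ge c/(\Delta\log^2(1/\Delta))$. This proves both statements for $d=d_0$. For larger $d$, add unused local states with a unit penalty and rescale by a constant. ∎
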